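# A General-Purpose Preconditioner of Subquadratic Size for Sparse Linear and Convex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Summary.** We prove that every sparse symmetric positive definite matrix has a preconditioner that is subquadratic in both memory and application time, in finite precision. For a matrix of order $m$ with $O(m)$ non-zeros, it is built in $m^{2+o(1)}$ bit operations, stored in $m^{3/2+o(1)}$ bits, and applied in $m^{3/2+o(1)}$ bit operations. All preconditioned eigenvalues equal one to working accuracy, and the condition number enters the costs only polylogarithmically. More generally, memory for about $p\le\sqrt m$ vectors reduces a solve to about $m/p$ matrix–vector products. As a consequence, sparse linear and convex quadratic programs in $n$ variables can be solved to high accuracy in $n^{9/4+o(1)}$ bit operations and $n^{3/2+o(1)}$ bits of memory, without fast matrix multiplication.

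## 1 Introduction

We study the linear algebra of interior point methods (IPMs) for the problem

$$\min_x\ c^Tx+\tfrac12x^TQx\quad\text{s.t.}\quad Ax=b,\ \ x\ge0, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ and $Q\succeq0$. Linear programming (LP) is the case $Q=0$. At each iteration a regularized IPM, such as the interior point–proximal method of multipliers [2], solves a system that reduces to one with the positive definite matrix

$$A(Q+\Theta^{-1}+\rho I)^{-1}A^T+\delta I\qquad\text{or}\qquad Q+\Theta^{-1}+\rho I+\delta^{-1}A^TA. \tag{1.2}$$

Here $\Theta$ is a positive diagonal matrix and $\rho,\delta$ are regularization parameters. The first form is suitable when $Q$ is diagonal. For sparse data these matrices are cheap to apply, but they become very ill-conditioned.

Bergamaschi, Gondzio, Martínez, Pearson and Pougkakiotis [1] precondition the first matrix by dropping columns of $A$ and factorizing what remains. A low-rank update then removes $p$ outlying eigenvalues. They prove spectral bounds independent of the barrier parameter, and they set the goal of a robust preconditioner for general problems whose memory can be controlled. Their bounds do not limit the size of the factor. Later general-purpose proposals [3, 4] likewise need favorable sparsity or a favorable spectrum.

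To see the difficulty, take a matrix of order $m$ with $O(m)$ non-zeros. Its Cholesky factor typically has $\Omega(m^2)$ entries in every ordering [5]. Approximate factors of linear size are known for special classes, notably diagonally dominant matrices [6]. Conjugate gradients (CG) need $O(m^2)$ operations in exact arithmetic, and even that guarantee is lost in finite precision [7].

The closest earlier result is due to Eberly, Giesbrecht, Giorgi, Storjohann and Villard [8]. They represent the inverse *over a finite field* so that it can be applied in about $m^{3/2}$ operations. A rational solve then costs them about $m^{5/2}$. Peng and Vempala [9] and Nie [10] carried the underlying block Krylov method over to the reals, and obtained exponents near $2.33$ and $2.27$. Their inverse operators involve long numbers and take at least quadratic time to apply. To our knowledge, no method was known to solve general sparse, polynomially conditioned systems in $m^{2-\Omega(1)}$ bit operations per right-hand side, whatever its set-up cost.

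We give such a method (Theorem 2.1). Like [1], it combines regularization with a low-rank correction, but it uses both arithmetically. If $M$ is an integer matrix and $\delta=1/q$, then $q(M+\delta I)$ is congruent to the identity modulo $q$. Systems with this matrix can therefore be solved modulo powers of $q$, at one product per digit. We show that a correction drawn from a fixed $p$-dimensional space makes the solution an integer vector with only about $m/p$ digits.

Reusing the preconditioner along the central path gives the exponent $9/4$ for sparse instances of (1.1) (Theorem 5.2). For comparison, LPs can be solved in about $n^\omega$ operations [11, 12], also in the bit model [13]. Here $\omega$ is the exponent of matrix multiplication, for which [14] gives $\omega<2.372$. Those methods store dense matrices of quadratic size.

Section 2 states the main theorem and defines the preconditioner, and Section 3 analyzes it. Section 4 gives the algorithms and completes the proof. Section 5 applies the result to (1.1), and Section 6 concludes.

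**Notation.** Unmarked norms are Euclidean or spectral. We write $\langle t\rangle$ for the distance from $t\in\mathbb R$ to the nearest integer. For a vector, $\langle\cdot\rangle$ is the largest such distance among its components. Costs are counted in bit operations, with fast integer multiplication. For matrices of order $m$ and word length $B$, the symbol $\hat O(\cdot)$ hides factors $m^{o(1)}B^{O(1)}$.

## 2 Algorithmic Framework

Let $q=2^B\ge m$, where $B$ exceeds a suitable absolute constant. Let $M\in\mathbb Z^{m\times m}$ be symmetric, with

$$q^{-1}I\preceq M\preceq qI.$$

We access $M$ only through exact products with integer vectors whose entries lie in $[0,q)$. Fixed-point matrices reduce to this setting by scaling. So do the matrices (1.2), once their diagonal factors and parameters have been rounded. Thus $B$ is logarithmic in the dimension, the size of the data, the condition number and the inverse accuracy.

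**Theorem 2.1.** *Let $1\le p\le\sqrt m$. A randomized algorithm constructs, with probability at least $1-2^{-B}$, a representation of a symmetric positive definite matrix $P$ with the following properties.*

1. *The eigenvalues of $P^{-1}M$ lie in $[1-2^{-B},\,1+2^{-B}]$.*
2. *For every integer vector $\xi$ with $\|\xi\|_\infty\le q$, a deterministic procedure returns $\hat x$ with*
$$\|P\hat x-\xi\|\le2^{-4B}\|\xi\|,\qquad\|\hat x-M^{-1}\xi\|\le2^{-B}\|M^{-1}\xi\|.$$
*It uses $\hat O(m/p)$ products with $M$ and $\hat O(m^2/p)$ further bit operations.*
3. *The construction uses $\hat O(m)$ products with $M$ and $\hat O(m^2)$ further bit operations.*
4. *Construction, storage and application need $\hat O(mp)$ bits, apart from the memory used to multiply by $M$.*

The bounds in the Summary correspond to $p=\lfloor\sqrt m\rfloor$. From now on we replace $p$ by the smallest number of the form $2^{j^2}$ that is at least $\max\{p,20B\}$. This changes $p$ by a factor $\hat O(1)$, and $p\le q$ still holds.

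**The regularized matrix.** Draw $h_2,\dots,h_{2m}$ independently and uniformly from $\{0,\dots,q^7-1\}$. Let $E$ be the Hankel matrix with $E_{il}=h_{i+l}$, and define

$$H=q^{12}M+qE+I,\qquad P=q^{-12}H. \tag{2.1}$$

Then $H\equiv I\pmod q$, so $\det H$ is odd.

**The correction space.** Let $\vartheta=20B/p$. The matrix $V\in\mathbb Z^{m\times p}$ has independent entries. Each is zero with probability $1-\vartheta$. Otherwise it is the difference of two independent uniform elements of $\{0,\dots,q^{14}-1\}$. In particular $\|V\|,\|V\|_\infty\le q^{15}$.

**The digit recurrence.** Given $s_0\in\mathbb Z^m$ and inputs $u_i\in\mathbb Z^p$ with $\|u_i\|_\infty<q$, set

$$x_i=(s_i+Vu_i)\bmod q,\qquad s_{i+1}=\frac{s_i+Vu_i-Hx_i}{q}. \tag{2.2}$$

The division is exact because $H\equiv I\pmod q$. With zero inputs this is Dixon's lifting [15], except that no modular inverse is needed. After $K$ steps,

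$$s_0+V\sum_{i<K}q^iu_i=H\sum_{i<K}q^ix_i+q^Ks_K. \tag{2.3}$$

The recurrence recovers $H^{-1}g$ in a few steps if this vector happens to be integral. For a general integer vector $g$, we will choose inputs that drive the state from $0$ to a small vector $s$ for which $H^{-1}(g+s)$ is integral. Section 3 shows that about $m/p$ inputs suffice, and Section 4 shows how to compute them.

## 3 Spectral and Arithmetic Analysis

### 3.1 The preconditioned matrix

**Lemma 3.1.** *For every choice of $E$ and $V$, we have $\|P-M\|\le2q^{-3}$ and $\|P^{-1}\|\le2q$, and part 1 of Theorem 2.1 holds. Moreover $I\preceq H\preceq2q^{13}I$ and $\|H\|_\infty\le q^{14}/2$. The states of (2.2) satisfy*

$$\|s_i\|_\infty\le\max\{\|s_0\|_\infty,\,4q^{15}\}. \tag{3.1}$$

*Proof.* We have $P-M=q^{-11}E+q^{-12}I$ and $\|E\|\le q^8$. Hence $\|P-M\|\le2q^{-3}$ and

$$(1-2q^{-2})M\preceq P\preceq(1+2q^{-2})M.$$

The bounds on $P$ and $H$ follow, using $\|H\|_\infty\le\sqrt m\,\|H\|$. Finally, (2.2) gives $\|s_{i+1}\|_\infty\le\|s_i\|_\infty/q+2q^{15}$. ∎

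All numbers in the recurrence therefore have $O(B)$ bits, however many steps are taken.

### 3.2 Denominators of the inverse

The fractional parts of the solutions form the finite group

$$\mathcal G=H^{-1}\mathbb Z^m/\mathbb Z^m,\qquad|\mathcal G|=\det H\le q^{14m}.$$

Write $\mathcal G[d]=\{y\in\mathcal G:dy=0\}$. The purpose of $E$ is to make $\mathcal G$ nearly cyclic. Random perturbations are used for a similar purpose in [16], and our treatment of large primes follows an idea from [17].

**Lemma 3.2.** *With probability at least $1-4q^{-2}$, every prime $\ell$ satisfies $|\mathcal G[\ell]|\le\max\{\ell,q^7\}$, and $\mathcal G$ has at most $2q^7$ subgroups of prime order.*

*Proof.* The map $x\mapsto x/\ell$ identifies the null space of $H$ modulo $\ell$ with $\mathcal G[\ell]$. Only odd $\ell$ matter, and then $q$ is invertible modulo $\ell$. Each $h_i$ lies in a given residue class with probability at most $\ell^{-1}+q^{-7}$.

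Let $\ell\le q^5$. Fix $x\not\equiv0$, and let $t$ be its last non-zero position modulo $\ell$. Row $i$ of $Hx$ contains $h_{i+t}$ with a non-zero coefficient, and no later variable. Exposing the variables in order gives $\Pr[Hx\equiv0]\le(\ell^{-1}+q^{-7})^m$. Therefore

$$\mathbb E\big(|\mathcal G[\ell]|-1\big)\le(1+q^{-2})^m\le2.$$

By Markov's inequality, $\sum_{\ell\le q^5}(|\mathcal G[\ell]|-1)<q^7$ except with probability $2q^{-2}$.

Now let $H_i$ be the leading principal submatrix of order $i$. Its determinant lies in $[1,q^{14m}]$, so it has at most $14mB\le q^2$ prime factors. Modulo $\ell$, the nullity rises by at most one from $H_{i-1}$ to $H_i$, and it rises only if the two ranks are equal. Given the other entries of $H_i$, this happens for at most one residue of the corner entry. That entry is the only one in $H_i$ that involves $h_{2i}$.

If $H$ has nullity at least two modulo $\ell$, then the nullity rises at some step $i$ with $\ell\mid\det H_{i-1}$. Condition on $h_2,\dots,h_{2i-1}$, and sum over $i$ and over the prime factors $\ell>q^5$ of $\det H_{i-1}$. The total probability is at most $mq^2(q^{-5}+q^{-7})\le2q^{-2}$.

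Outside these two events, the primes up to $q^5$ contribute fewer than $q^7$ subgroups. Each of the at most $q^2$ larger prime factors of $\det H$ contributes one. ∎

### 3.3 The low-rank correction

The next theorem says that $V^Ty$, known to about $m/p$ digits, determines $y\in\mathcal G$. Its proof uses Fourier analysis in the manner of Halász [18]. Put

$$k_0=\lceil14m/p\rceil+3p+1.$$

**Theorem 3.3.** *With probability at least $1-q^{-1}$, the matrix $V$ has at most $40Bm$ non-zeros and*

$$\langle V^Ty\rangle\ge q^{-k_0}\qquad\text{for all }y\in\mathcal G\setminus\{0\}. \tag{3.2}$$

*Proof.* Fix $H$ satisfying the conclusion of Lemma 3.2. By Chernoff's bound, the sparsity claim fails with probability at most $q^{-3}$. We use the normalized Fejér kernel

$$F_J(t)=\Big(\frac{\sin\pi Jt}{J\sin\pi t}\Big)^2=\sum_{|d|<J}\frac{J-|d|}{J^2}\,e^{2\pi\mathrm idt}.$$

It takes values in $[0,1]$. It is at most $1/4$ when $\langle t\rangle\ge1/J$, and at least $4/\pi^2$ when $\langle t\rangle\le1/(2J)$.

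*Step 1: the characteristic function.* For a column $v$ of $V$, set

$$f(y)=\mathbb E\,e^{2\pi\mathrm iv^Ty}=\prod_{i=1}^m\big(1-\vartheta+\vartheta F_{q^{14}}(y_i)\big).$$

If $w(y)$ counts the indices with $\langle y_i\rangle\ge q^{-14}$, then $0\le f(y)\le(1-3\vartheta/4)^{w(y)}$.

Every non-zero $y\in\mathcal G$ has $\langle y\rangle\ge1/\|H\|_\infty\ge2q^{-14}$, because $H$ maps its smallest representative to a non-zero integer vector. Partition $\mathbb R/\mathbb Z$ into the arc $(-q^{-14},q^{-14})$ and at most $q^{14}$ arcs of length at most $q^{-14}$. Each product of such arcs contains at most one element of $\mathcal G$. Since $\vartheta p=20B$,

$$\sum_{y\in\mathcal G}f(y)^p\le\big(1+q^{14}e^{-15B}\big)^m\le e. \tag{3.3}$$

*Step 2: injectivity.* A non-zero $y$ has $w(y)\ge1$, so

$$\Pr[v^Ty\in\mathbb Z]\le\frac{1+f(y)}2\le1-\frac{3\vartheta}8.$$

If the homomorphism $y\mapsto V^Ty\bmod\mathbb Z^p$ is not injective, its kernel contains a subgroup of prime order. This has probability at most $2q^7e^{-7.5B}\le2q^{-3}$.

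*Step 3: few elements have a small image.* Let $J=q^{\lceil14m/p\rceil}\ge|\mathcal G|^{1/p}$, and define

$$\mathcal B=\{y\in\mathcal G:\langle V^Ty\rangle\le1/(2J)\},\qquad\alpha(y)=\Pr\big[\langle v^Ty\rangle\le1/(2J)\big].$$

Then

$$\alpha(y)\le\frac{\pi^2}4\,\mathbb E\,F_J(v^Ty)\le\frac5J\sum_{d=0}^{J-1}f(dy).$$

Multiplication by $d$ is $|\mathcal G[d]|$-to-one on $\mathcal G$. By (3.3) and Minkowski's inequality,

$$\big(\mathbb E|\mathcal B|\big)^{1/p}=\Big(\sum_y\alpha(y)^p\Big)^{1/p}\le5e^{1/p}\Big(1+\frac1J\sum_{d=1}^{J-1}|\mathcal G[d]|^{1/p}\Big). \tag{3.4}$$

Let $\chi$ be the completely multiplicative function with $\chi(\ell)=|\mathcal G[\ell]|^{1/p}$ at primes. Let $d'$ be the largest divisor of $d$ composed of primes dividing $|\mathcal G|$. Then $|\mathcal G[d]|^{1/p}\le\chi(d')$, and each value of $d'$ arises from at most $J/d'$ values of $d$. So the average in (3.4) is at most

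$$\prod_{\ell\,\mid\,|\mathcal G|}\Big(1-\frac{\chi(\ell)}\ell\Big)^{-1}.$$

This product runs over at most $q^2$ odd primes. Those with $\ell\le q^7$ have $\chi(\ell)\le2$, and contribute at most

$$\prod_{i=1}^{q^2}\frac{2i+1}{2i-1}=2q^2+1.$$

The others have $\chi(\ell)/\ell\le q^{-3}$, and contribute at most $2$. Hence $\mathbb E|\mathcal B|\le(q^3/2)^p$, and $|\mathcal B|\le q^{3p}$ except with probability $2^{-p}$.

*Step 4: conclusion.* Suppose that $\langle V^Ty\rangle<q^{-k_0}\le1/(2Jq^{3p})$. Then $0,y,2y,\dots,q^{3p}y$ all lie in $\mathcal B$, so $y$ has order at most $q^{3p}$. The components of $V^Ty$ are thus fractions with denominator at most $q^{3p}$. They lie at distance less than $q^{-3p}$ from integers, so they are integers. Step 2 gives $y=0$. The failure probabilities, including that of Lemma 3.2, sum to less than $q^{-1}$. ∎

Define the lattice $\Lambda=\mathbb Z^p+V^TH^{-1}\mathbb Z^m$.

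**Corollary 3.4.** *Assume (3.2). Every non-zero vector of $\Lambda$ has length at least $q^{-k_0}$. For every $g\in\mathbb Z^m$ there is $r\in\mathbb Z^p$ with $g-Vr\in H\mathbb Z^m$ and $\|r\|\le pq^{k_0}$.*

*Proof.* The first claim is immediate. The dual of the lattice $V\mathbb Z^p+H\mathbb Z^m$ is $\{y:Hy\in\mathbb Z^m,\ V^Ty\in\mathbb Z^p\}$, which equals $\mathbb Z^m$ by (3.2). Hence $V\mathbb Z^p+H\mathbb Z^m=\mathbb Z^m$. The admissible vectors $r$ therefore form a non-empty coset of

$$\{r\in\mathbb Z^p:Vr\in H\mathbb Z^m\},$$

which is the dual of $\Lambda$. Banaszczyk's transference theorem [19] states that the covering radius of a lattice of rank $p$, times the shortest non-zero length in its dual, is at most $p/2$. So the coset contains a vector of length at most $pq^{k_0}$. ∎

## 4 Algorithms and Implementation Details

Finding $r$ is an approximate closest vector problem in dimension $2p$. The lattice does not depend on the right-hand side, so we reduce it once.

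### 4.1 Lattice reduction

We need a reduction whose cost is essentially cubic in the dimension and linear in the bit length. We use the recursion on overlapping blocks of Neumaier and Stehlé [20], whose bound is quartic in the dimension. We combine it with rounded triangular factors, as in the heuristically analyzed algorithms of [21, 22], and give a complete proof.

For a non-singular matrix $R$, let $\nu_i(R)$ be the logarithm of the distance from column $i$ to the span of the earlier columns. If $R$ is upper triangular, then $\nu_i=\ln|R_{ii}|$. We call $\nu$ the *profile*, and set

$$\operatorname{drop}(R)=\max_{i\le l}(\nu_i-\nu_l).$$

Write $R'\sim_\eta R$ if $e^{-\eta}\|Rx\|\le\|R'x\|\le e^\eta\|Rx\|$ for all $x$. In that case the two profiles differ by at most $\eta$ in each entry.

**Theorem 4.1.** *Let $d=2^{j^2+1}$ with $j\ge1$, and let $\beta\ge d$. Let $R_0\in\mathbb Z^{d\times d}$ satisfy $\|R_0\|,\|R_0^{-1}\|\le e^\beta$. In $d^3\beta^{1+o(1)}$ bit operations and $d^2\beta^{1+o(1)}$ bits of memory, one can compute a unimodular $U$, its inverse, and an upper triangular dyadic $R$ such that*

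$$R\sim_{1/4}R_0U,\qquad\operatorname{drop}(R)\le\theta(d)=d^{1+o(1)}.$$

*All three matrices have $O(\beta)$-bit entries, $\|R^{-1}\|\le2^{O(\beta)}$, and $\theta(d)$ does not depend on $\beta$.*

*Proof. The algorithm.* Call an upper triangular $R$ *size-reduced* if $|R_{il}|\le|R_{ii}|/2$ for $i<l$. If also $|\nu_i|\le\beta+1$ for all $i$, then $\|R^{\pm1}\|\le2^{O(\beta)}$, because $\beta\ge d$.

A *refresh* takes a matrix $X$ of order $d'\le d$ with $\|X^{\pm1}\|\le2^{O(\beta)}$, and has two stages.

- It computes a triangular $R'\sim_{\eta_0}X$ with entries on a fixed grid $2^{-O(\beta)}\mathbb Z$, for a tolerance $\eta_0=\beta^{-O(1)}$ chosen below. Householder QR with $O(\beta)$ bits suffices. Indeed, with unit roundoff $u$ it returns the exact triangular factor of a matrix within $O(d^2u)\|X\|_F$ of $X$ [23, Theorem 19.4].
- By back substitution with rounding, it computes a unit upper triangular integer matrix $U'$ such that $R'U'$ is size-reduced. It returns $R'U'$. The entries of $U'=R'^{-1}(R'U')$ have $O(\beta)$ bits.

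A refresh costs $d'^3\beta^{1+o(1)}$.

Let $D=2^{j+1}$ and $d_h=2^{jh+1}$. A call of level $h$ receives a size-reduced matrix of order $d_h$ and returns a unimodular matrix.

At level $0$ it performs Lagrange–Gauss reduction, which makes the first column a shortest lattice vector. This costs $\beta^{1+o(1)}$ [24].

At level $h\ge1$ it splits the indices into $D$ equal consecutive blocks and performs $\tau=O(D^2\log d\log\beta)$ sweeps. A sweep does the following for $a=1,\dots,D-1$:

1. Call level $h-1$ on the diagonal submatrix formed by blocks $a$ and $a+1$.
2. Apply the returned transformation to these columns. This changes the profile only in the two blocks.
3. Refresh the whole matrix of order $d_h$.

The call returns the product of all its unimodular transformations. We refresh $R_0$, call level $j$, and let $R$ be the final matrix of that call.

*Monotonicity and bit lengths.* Write $\nu'\lhd_\eta\nu$ if, for every $\theta>0$ and every $l$,

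$$\sum_{i\le l}e^{\nu'_i/\theta}\le e^{\eta/\theta}\sum_{i\le l}e^{\nu_i/\theta},\qquad\sum_{i\ge l}e^{-\nu'_i/\theta}\le e^{\eta/\theta}\sum_{i\ge l}e^{-\nu_i/\theta}. \tag{4.1}$$

This relation composes, with the errors $\eta$ adding. It also extends from an interval of indices to the whole profile when the other entries are unchanged.

A level-$0$ call preserves $\nu_1+\nu_2$ and gives $\min\{\nu_1,\nu_2\}\le\nu_1'\le\nu_1$. By convexity, $\nu'\lhd_0\nu$. A refresh gives $\nu'\lhd_{\eta_0}\nu$. Within a call with input $R_{\rm in}$ and accumulated transformation $U$, the current matrix satisfies $R\sim_{t\eta_0}R_{\rm in}U$ after $t$ of the call's own refreshes. By induction, a call containing $t'$ refreshes in all satisfies

$$\nu(R_{\rm in}U)\lhd_{2t'\eta_0}\nu(R_{\rm in}).$$

The total number of refreshes is $\beta^{O(1)}$. Choose $\eta_0$ so that all accumulated errors are at most $\eta=1/(600D^2)$. Then (4.1) holds between any earlier and later profile of one call.

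Letting $\theta\to0$ in (4.1) shows that every profile entry stays in $[-\beta-1,\beta+1]$. Hence all refreshed matrices, all accumulated transformations and their inverses have norm $2^{O(\beta)}$, with an absolute constant. This justifies the hypothesis of each refresh. The final $U^{-1}$ is obtained by numerical inversion with $O(\beta)$ bits, followed by rounding.

*Progress in one sweep.* Put $\sigma=\ln(32D^4d^2)$ and $\theta_h=(2D\sigma)^h$. We prove by induction that a level-$h$ call, together with the refresh that follows it, leaves a drop of at most $\theta_h$ on its indices. For $h=0$ the drop is at most $\ln(2/\sqrt3)+2\eta\le1$.

Let $h\ge1$. Fix $\theta\ge D\theta_{h-1}$, and fix the boundary between blocks $a_0$ and $a_0+1$. Define

$$X_a=\sum_{i\in\text{block }a}e^{\nu_i/\theta},\qquad Y_a=\sum_{i\in\text{block }a}e^{-\nu_i/\theta},$$

$$\bar X=\sum_{a\le a_0}(X_1+\dots+X_a),\qquad\bar Y=\sum_{a>a_0}(Y_a+\dots+Y_D),\qquad\Psi=\bar X\bar Y.$$

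Immediately after step $a$ of a sweep, the induction hypothesis gives

$$X_a\le e^{1/D}X_{a+1},\qquad Y_{a+1}\le e^{1/D}Y_a,\qquad X_aY_{a+1}\le d^2. \tag{4.2}$$

Let $\gamma=1/200$. Suppose that at the end of some sweep both $\bar X$ and $\bar Y$ retain at least the fraction $1-\gamma/D^2$ of their starting values. Let $X^*=\max_{a\le a_0}X_a$ and $Y^*=\max_{a>a_0}Y_a$, evaluated at the start of the sweep.

By (4.1), each prefix sum $X_1+\dots+X_a$ stays between $e^{-\eta}$ times its final value and $e^\eta$ times its initial value. The oscillations of these sums during the sweep, added over $a\le a_0$, are therefore at most

$$(3\eta+\gamma/D^2)\bar X\le2\gamma X^*.$$

So the oscillations $o_a$ of the individual $X_a$ satisfy $\sum_{a\le a_0}o_a\le4\gamma X^*$.

For $a<a_0$, (4.2) shows that the starting values obey $X_a\le e^{1/D}(X_{a+1}+o_{a+1})+o_a$. Chaining these inequalities gives $X^*\le e(X_{a_0}+8\gamma X^*)$. Thus, throughout the sweep,

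$$X_{a_0}\ge(e^{-1}-12\gamma)X^*\ge X^*/4.$$

The same argument with suffix sums gives $Y_{a_0+1}\ge Y^*/4$ throughout. The last inequality of (4.2) now yields $X^*Y^*\le16d^2$. Hence $\Psi\le16D^4d^2$ at the start of the sweep.

In every other sweep, $\ln\Psi$ decreases by at least $\gamma/D^2-\eta=1/(300D^2)$.

*The final drop.* Let $\Delta$ be the largest value of $\nu_i-\nu_l$ with $i$ before the boundary and $l$ after it. Then

$$e^{\Delta/\theta}\le\Psi\le D^2d^2e^{\Delta/\theta}.$$

If $\Delta\le2\theta\sigma$, then $\ln\Psi\le3\sigma$. Within $O(D^2\sigma)$ sweeps we reach $\Psi\le16D^4d^2$. By (4.1), $\Psi\le e^\sigma$ from then on, and so $\Delta\le\theta\sigma$.

Initially $\Delta\le2\beta+2$. Apply this argument with $\theta=2^iD\theta_{h-1}$ for $i=\lceil\log_2(\beta+1)\rceil,\dots,0$. After $\tau$ sweeps, $\Delta\le D\sigma\theta_{h-1}$ at every block boundary. Inside a block, the last call that touched it leaves a drop of at most $\theta_{h-1}+2\eta$. Returning to the caller adds at most $4\eta$. This completes the induction, and

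$$\theta_j=2^{j^2}(4\sigma)^j=d^{1+o(1)}.$$

*Cost.* We have $D\tau\le2^{3j}C\log^2\beta$ for an absolute constant $C$. There are at most $(D\tau)^{j-h}$ calls of level $h$. Each has order $2^{-j(j-h)}d$ and makes at most $D\tau$ refreshes of its own. The total cost is at most

$$(j+1)\,2^{3j}\,(C\log^2\beta)^{j+1}\,d^3\beta^{1+o(1)}=d^3\beta^{1+o(1)},$$

since $j\le\sqrt{\log_2\beta}$. Only a constant number of matrices per level are stored. ∎

The next corollary is Babai's nearest-plane method [25].

**Corollary 4.2.** *Given $U,U^{-1},R$ and a dyadic vector $t$ with $O(\beta)$-bit entries, $d^2\beta^{1+o(1)}$ bit operations suffice to find $v\in\mathbb Z^d$ with*

$$\|R_0(v-t)\|\le\Gamma\min_{v'\in\mathbb Z^d}\|R_0(v'-t)\|,\qquad\Gamma=2\sqrt d\,e^{\theta(d)}.$$

*Proof.* Put $t'=U^{-1}t$. Choose integers $a_d,\dots,a_1$ in turn so that $|(R(a-t'))_i|\le|R_{ii}|/2$, and return $v=Ua$. The bound on $\|R^{-1}\|$ shows that $a$ has $O(\beta)$-bit entries.

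Let $a'\ne a$ be an integer vector, and let $i$ be the last index where the two differ. The vectors $R(a-t')$ and $R(a'-t')$ agree beyond position $i$. Entry $i$ of the second is at least $|R_{ii}|/2$ in absolute value. The first $i$ entries of the first are at most $e^{\theta(d)}|R_{ii}|/2$ in absolute value. Hence

$$\|R(a-t')\|\le\sqrt d\,e^{\theta(d)}\|R(a'-t')\|.$$

Now use $R\sim_{1/4}R_0U$. ∎

### 4.2 Construction and application

Take $d=2p$. Let $S=q^k$ be the smallest power of $q$ with $S\ge\max\{pq^{k_0},q^{37},\Gamma\}$. Then

$$3p\le k=O\big(m/p+p^{1+o(1)}\big).$$

For an integer vector $g$, run (2.2) for $7k$ steps from $s_0=g$ with zero inputs, and accumulate

$$\operatorname{Obs}(g)=\sum_{i<7k}q^i\,V^Tx_i\in\mathbb Z^p.$$

The vectors $x_i$ need not be stored. By (2.3),

$$V^TH^{-1}g-\operatorname{Obs}(g)\in S^7\Lambda. \tag{4.3}$$

**Algorithm PS (Preconditioner Set-up).**

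1. Draw $E$ and $V$.
2. Form $\bar T\in\mathbb Z^{p\times p}$ by applying $\operatorname{Obs}$ to each column of $V$.
3. Apply Theorem 4.1 to
$$R_0=\begin{bmatrix}S^7I&-\bar T\\0&S^3I\end{bmatrix}.$$
4. Store $h_2,\dots,h_{2m}$, $V$, $U$, $U^{-1}$ and $R$.

**Algorithm PA (Preconditioner Application).** The input is $\xi\ne0$.

1. Set $g=q^{20}\xi$ and $\bar\phi=\operatorname{Obs}(g)$.
2. Apply Corollary 4.2 with $t=(-S^{-4}\bar\phi,0)$. This gives $(w,r)\in\mathbb Z^{2p}$ that minimizes $\|(z,S^3r)\|$ up to the factor $\Gamma$, where
$$z=S^3\bar\phi-\bar Tr+S^7w.$$
3. Write $-r=\sum_{i<3k}q^iu_i$ with $\|u_i\|_\infty<q$. Run (2.2) for $3k$ steps from $s_0=0$ with these inputs. Let $s$ be the final state.
4. Run (2.2) for $23$ steps from $s_0=g+s$ with zero inputs. Let $y$ be the residue of $\sum_{i<23}q^ix_i$ modulo $q^{23}$ whose entries are smallest in absolute value.
5. Return $\hat x=q^{-8}y$.

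Step 2 is related to the lattice methods for reconstructing rational vectors from residues [26]. Here the rational solution itself is never formed.

*Proof of Theorem 2.1.* Assume the conclusion of Theorem 3.3. Part 1 follows from Lemma 3.1. For $\xi=0$ we return zero, so let $\xi\ne0$. Set

$$\phi=V^TH^{-1}g,\qquad T=V^TH^{-1}V.$$

Both have norm at most $q^{37}\le S$. By (4.3), every pair $(w,r)$ satisfies

$$S^3\phi-Tr-z\in S^7\Lambda. \tag{4.4}$$

*A short pair exists.* Corollary 3.4 gives $r^*$ with $\|r^*\|\le S$ and $S^3g-Vr^*\in H\mathbb Z^m$. Then $z^*=S^3\phi-Tr^*$ is an integer vector. By (4.4), it differs from $S^3\bar\phi-\bar Tr^*$ by an element of $S^7\Lambda\cap\mathbb Z^p$.

This intersection is $S^7\mathbb Z^p$, because vectors of $\Lambda$ have odd denominators and $S$ is a power of two. So $z^*$ is the value of $z$ at some pair $(w^*,r^*)$, and

$$\|(z^*,S^3r^*)\|\le S^4+S^2+S^4\le3S^4.$$

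*The computed pair gives an integral solution.* Since $\Gamma\le S$, the pair found in step 2 has $\|z\|\le3S^5$ and $\|r\|\le3S^2<S^3$. In particular, the expansion in step 3 exists. The vector in (4.4) has norm at most

$$S^4+3S^3+3S^5<S^6.$$

By Corollary 3.4, non-zero vectors of $S^7\Lambda$ have norm at least $S^6$, so this vector is zero. Therefore $V^TH^{-1}(S^3g-Vr)=z$ is integral, and (3.2) gives

$$S^3g-Vr\in H\mathbb Z^m.$$

*The output is accurate.* Applied to step 3, identity (2.3) gives $-Vr-S^3s\in H\mathbb Z^m$. Hence $S^3(g+s)\in H\mathbb Z^m$. Since $\det H$ is odd, $H^{-1}(g+s)$ is an integer vector.

By (3.1), $\|s\|\le q^{16}$, so $\|H^{-1}(g+s)\|\le q^{22}$. By (2.3) and the oddness of $\det H$, step 4 determines this vector modulo $q^{23}$, and hence exactly. Thus

$$P\hat x=\xi+q^{-20}s,\qquad\|P\hat x-\xi\|\le q^{-4}\le q^{-4}\|\xi\|.$$

Lemma 3.1 now gives

$$\|\hat x-M^{-1}\xi\|\le\|P^{-1}\|\big(\|P\hat x-\xi\|+\|P-M\|\,\|M^{-1}\xi\|\big)\le6q^{-2}\|M^{-1}\xi\|.$$

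*Costs.* A step of (2.2) uses one product with $M$ and $\hat O(m)$ further bit operations. This is because $V$ is sparse and a Hankel product reduces to one integer multiplication. In terms of the original $p\le\sqrt m$, we have $k=\hat O(m/p)$. Theorem 4.1 applies to $R_0$ with $\beta=O(kB)$.

Algorithm PA takes $10k+23$ steps, and its nearest-plane computation costs $\hat O(p^2k)=\hat O(mp)$. Algorithm PS takes $\hat O(pk)=\hat O(m)$ steps, and its reduction costs $\hat O(p^3k)=\hat O(mp^2)$. Both algorithms need $\hat O(m+p^2k)=\hat O(mp)$ bits. Since $p^2\le m$, parts 2–4 follow. ∎

**Remark 1.** Suppose that $M$ has distinct eigenvalues, and precondition it by a positive definite rank-$p$ modification of the identity. The deflation-type update used in [1] leaves $m-p$ eigenvalues unchanged. For any rank-$p$ update, each preconditioned eigenvalue has multiplicity at most $p+1$. So CG needs at least $m/(p+1)$ steps to terminate on a generic right-hand side. Theorem 2.1 attains this count up to a factor $\hat O(1)$, with products of only $O(B)$-bit vectors.

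**Remark 2.** For a single sparse system, the choice $p=1$ gives $\hat O(m^2)$ bit operations and $\hat O(m)$ bits of memory. This time bound is below those of [9, 10]. It also follows directly from the congruence $H\equiv I\pmod q$, Dixon's lifting and rational reconstruction. It is simple enough that it may have been observed elsewhere, and we claim no priority for it. The contribution of Theorem 2.1 is the factor $p$ saved in every subsequent solve.

## 5 Complexity Results

### 5.1 Sequences of Newton systems

We reuse one preconditioner over many iterations, and correct the few diagonal entries that have moved far. This kind of partial updating goes back to Karmarkar [27]; see also [28].

**Theorem 5.1.** *Let $C\succeq0$ be an integer matrix of order $n\le2^B$ with $\|C\|\le2^B$. Suppose that a product with $C$ costs $\hat O(N)$, where $N\ge n$. Let $D_1,\dots,D_K$, with $K\le2^B$, be diagonal matrices with entries in $[2^{-B},2^B]$ and*

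$$\|\ln D_{t+1}-\ln D_t\|_F\le1.$$

*These matrices and the right-hand sides $\xi_t$ have dyadic $O(B)$-bit entries, and may depend on earlier answers. With probability at least $1-2^{-B}$, all systems $(C+D_t)x=\xi_t$ can be solved to relative error $2^{-B}$ in*

$$\hat O\big(nN(1+Kn^{-1/4})\big)$$

*bit operations. The memory is $\hat O(n^{3/2})$ bits, apart from that used to multiply by $C$.*

*Proof.* Divide the sequence into phases of $\lceil n^{1/4}\rceil$ systems. At the start of a phase, apply Theorem 2.1 to the current matrix $M_0$, scaled to be integral. Use $p=\lfloor\sqrt n\rfloor$ and a word length $B'$ that is a large constant multiple of $B$. A successful construction is valid for all right-hand sides. So adaptivity causes no difficulty, and a union bound over the phases gives the stated probability.

Let $\mathcal I$ be the set of indices whose diagonal entry has, at some time in the phase, differed from its initial value by a factor greater than $e$. Let $\Delta_t$ be the vector of logarithmic increments at step $t$. Then

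$$|\mathcal I|\le\sum_i\Big(\sum_t|\Delta_{t,i}|\Big)^2\le\Big(\sum_t\|\Delta_t\|\Big)^2\le\sqrt n.$$

Let $Z$ consist of the unit vectors indexed by $\mathcal I$. Let $P_t=M_0+ZWZ^T$, where the diagonal matrix $W$ brings the entries in $\mathcal I$ up to date. Then $e^{-1}P_t\preceq C+D_t\preceq eP_t$, and

$$P_t^{-1}=M_0^{-1}-M_0^{-1}Z\big(I+WZ^TM_0^{-1}Z\big)^{-1}WZ^TM_0^{-1}.$$

The inner inverse equals $I-WZ^TP_t^{-1}Z$, so every factor has norm $2^{O(B)}$. Evaluating the formula with accuracy $2^{-B'}$ therefore applies $P_t^{-1}$ with relative error $2^{O(B)-B'}$. Then $O(B)$ preconditioned Richardson steps with step length $1/e$ solve the system.

Each column of $M_0^{-1}Z$ is computed once, when its index enters $\mathcal I$. A phase thus needs one construction, $\hat O(\sqrt n)$ solves of cost $\hat O(\sqrt n\,N)$ each, and $\hat O(n^{3/2})$ dense operations per system. The total is $\hat O(nN)$ per phase. The stored columns occupy $\hat O(n^{3/2})$ bits. ∎

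### 5.2 Linear and convex quadratic programming

**Theorem 5.2.** *Let the data of (1.1) be integers of absolute value at most $2^L$, where $L\ge\log_2(m+n)$. Suppose that there is an optimal solution $x^*$ with $\|x^*\|_\infty\le2^L$. Put*

$$N=m+n+\operatorname{nnz}(A)+\operatorname{nnz}(Q).$$

*With probability at least $1-2^{-L}$, one can compute $x\ge0$ with $\|Ax-b\|\le2^{-L}$ and objective value at most $2^{-L}$ above the optimum. The algorithm uses*

$$n^{5/4+o(1)}N\,L^{O(1)}\ \text{bit operations}\qquad\text{and}\qquad\big(N+n^{3/2+o(1)}\big)L^{O(1)}\ \text{bits}.$$

*Proof.* Rescale $x$ by $2^L$, so that $x^*\in[0,1]^n$. The data still have $O(L)$ bits. Define

$$\psi(x)=c^Tx+\tfrac12x^TQx+\tfrac1{2\delta}\|Ax-b\|^2.$$

The original objective is bounded by $2^{O(L)}$ on the box, and $\min_{[0,1]^n}\psi$ is at most the optimal value. For a sufficiently large power of two $\delta^{-1}=2^{O(L)}$, it therefore suffices to minimize $\psi$ over the box to accuracy $2^{-L}$. The Hessian $C=Q+\delta^{-1}A^TA$ is an integer matrix, and a product with it costs $NL^{O(1)}$.

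We follow the central path of the self-concordant function

$$F_\mu=\psi/\mu+\Phi,\qquad\Phi(x)=-\sum_i\ln\big(x_i(1-x_i)\big).$$

Let $\|\cdot\|_x$ be its local norm, and let $\lambda=\|\nabla F_\mu(x)\|_x^*$ be the Newton decrement. We use two standard facts [29, Section 4.1].

- Suppose that a step has local norm at most $\varrho<1$ and differs from the Newton step by at most $\varepsilon$ in that norm. Then it stays in the domain, and the new decrement is at most
$$\frac1{1-\varrho}\Big(\varepsilon+\frac{\varrho^2}{1-\varrho}\Big).$$
- If $\lambda\le0.1$, the minimizer $x_\mu$ satisfies $\|x-x_\mu\|_x\le1/9$ and $F_\mu(x)-F_\mu(x_\mu)\le1$.

At the center of the box, $\lambda\le0.1$ for some $\mu=2^{O(L)}$. In each iteration, divide $\mu$ by $1+\gamma$, where $0.01\le\gamma\sqrt n\le0.03$. Since $\|\nabla\Phi\|_x^*\le\sqrt n$, the decrement becomes at most

$$0.1(1+\gamma)+\gamma\sqrt n\le0.133.$$

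Take a Newton step with error $\varepsilon\le0.017$, rounding included. The first fact, with $\varrho=0.15$, restores $\lambda\le0.1$.

The Newton matrix is $\mu^{-1}(C+\mu\nabla^2\Phi(x))$. Let $\kappa_i=x_i^{-2}+(1-x_i)^{-2}\ge8$ be the diagonal entries of $\nabla^2\Phi$. We have $|\partial_i\Phi|\ge\sqrt{\kappa_i}-4$. Also, $\lambda\le0.1$ implies

$$|\partial_iF_\mu|\le0.1\sqrt{\kappa_i+C_{ii}/\mu}.$$

Together these give $\kappa_i\le2^{O(L)}$ as long as $\mu\ge2^{-O(L)}$. So $O(L)$ bits suffice for all iterates and solves.

One iteration changes the vector $(\ln(\mu\kappa_i))_i$ by at most $2\varrho/(1-\varrho)+\gamma\sqrt n<0.4$ in Euclidean norm. Theorem 5.1 therefore applies, with $B=O(L)$ and $D_t$ a rounding of $\mu\nabla^2\Phi(x)$.

Finally, $\psi(x_\mu)-\min\psi\le2n\mu$ by duality. By the second fact, $\Phi(x_\mu)-\Phi(x)\le n$, and so $\psi(x)-\psi(x_\mu)\le(n+1)\mu$. Hence $K=O(\sqrt n\,L)$ iterations suffice, and Theorem 5.1 gives the stated bounds. ∎

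**Remark 3.** When $N=O(n)$ and $L=n^{o(1)}$, the time is $n^{9/4+o(1)}$ and the memory is $n^{3/2+o(1)}$. Here $L$ measures individual numbers and the requested accuracy. As in [11, 13], the output is a highly accurate solution rather than an exact vertex.

## 6 Concluding Remarks

We have shown that a general-purpose preconditioner with controlled memory, of the kind sought in [1], exists in finite precision. It assumes nothing about the sparsity pattern or the distribution of the eigenvalues. Its quality is independent of the barrier and regularization parameters, which affect only the word length. For sparse matrices, both its size and its application time are $m^{3/2+o(1)}$.

The results are asymptotic. The constants are large, the method relies on exact integer arithmetic, and we report no numerical experiments. We have also not proved that the trade-off between memory and products is optimal among all data structures, since Remark 1 concerns only low-rank updates of CG. Settling that question, and finding a practical version of the construction, remain open.
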